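# A Short Proof of the Convergence Rate of Parallel Block Coordinate Descent for Composite Function Minimization

Claude

*Autonomous unpublished manuscript*

[**Abstract**] We give a short proof of Dai's $O(1/k)$ rate for the Parallel Successive Upper approximation Minimization (PSUM) algorithm. A PSUM step minimizes the objective plus a differentiable perturbation. We evaluate the resulting inequality at two points and add the two estimates with weights that telescope. No separate analysis of the smooth and nonsmooth parts is needed, and there is no nonlinear recurrence to solve. The proof covers the whole original range of the regularization parameter and improves the bound by a factor of at least two. We also prove the rate of the randomized variant, whose stated constant needs a correction.

[**Key Words**] Convex Optimization; Block Coordinate Descent; Jacobi Update; Convergence Rate

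## 1 Introduction

We study the convex composite problem

$$\min_{x\in X}\ f(x)=g(x)+\lambda\sum_{i=1}^K h_i(x_i),\qquad X=X_1\times\dots\times X_K, \tag{1.1}$$

where $g$ is differentiable and the $h_i$ may be nonsmooth. The PSUM algorithm of Dai [3] updates all $K$ blocks at once. Each block minimizes its own upper approximation of $f$ plus a proximal term with coefficient $c$.

The main result of [3], its Theorem 3.1, states that under Assumptions A and B below, and for $c>\frac{K-1}{2K-1}\sqrt K\,G_{\max}$,

$$f(x^k)-f(x^*)\le\frac{\alpha}{\sigma k}\qquad\text{for all }k\ge1. \tag{1.2}$$

The constants are

$$\gamma=\frac{c-(K-1)(\sqrt K\,G_{\max}-2c)}{K},\qquad \sigma=\frac{\gamma}{(KG_{\max}+2c)^2R^2},$$

and $\alpha=\max\{f(x^1)-f(x^*),\,4\sigma-2,\,2\}$. Our purpose is to prove this theorem more simply.

### 1.1 Related Work

There are two established routes to bounds like (1.2).

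The first is that of Hong, Wang, Razaviyayn and Luo [6]. One proves a sufficient descent lemma and a cost-to-go lemma, eliminates the step length, and solves a quadratic recurrence for the optimality gap. Dai follows this route. The threshold on $c$ appears earlier in Deori, Margellos and Prandini [4, Theorem 2], who prove convergence of the regularized Jacobi method for smooth objectives; see also [1].

The second route is majorization. Mairal [8], following Nesterov [9], writes a surrogate as the objective plus a smooth error and compares its minimum with its values on the segment towards $x^*$. This argument is short and extends to randomized block methods; see [8, Section 3] and, for parallel sampling, Richtárik and Takáč [10].

Our ingredients are classical. We take the "objective plus smooth error" viewpoint from [8]. It makes PSUM an inexact proximal point method in the spirit of Rockafellar [11]. Averaging single-block updates is a standard device in parallel optimization [2, 5]. Quadratically growing weights are familiar from the Frank–Wolfe method, where they correspond to the step size $2/(k+2)$ [7].

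### 1.2 Motivation

The majorization route needs the surrogate to lie above $f$ at the new iterate. This holds when $c\ge\frac12\sqrt K\,G_{\max}$, but it can fail at every iteration for values of $c$ allowed in (1.2), as Section 4.1 shows. The only proof we know of for the full statement is the one in [3]. It uses two propositions, two lemmas and an induction whose base step splits into cases.

### 1.3 Contributions

1. We derive (1.2) from a single first-order inequality, by two substitutions and a telescoping sum.
2. The bound improves: $\alpha$ is replaced by $1$, and $KG_{\max}$ by $\sqrt K\,G_{\max}$. We use convexity of $f$, but not of $g$ or of the approximation functions.
3. We prove the $O(1/t)$ rate for the randomized algorithm RPSUM. The constant stated in [3, Theorem 3.2] is false in general, so we give a corrected one and a counterexample.

### 1.4 Outline

Section 2 recalls the assumptions and algorithms. Section 3.1 contains the entire proof of the main theorem, and Section 3.2 treats RPSUM. Section 4 works out two examples, and Section 5 compares the proof with the original.

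## 2 The PSUM and RPSUM Algorithms

### 2.1 Preliminaries

Norms are Euclidean, and $(v,x_{-i})$ denotes $x$ with its $i$th block replaced by $v$. The sets $X_i$ and the functions $f$ and $h_i$ are convex, and the starting point $x^0\in X$ has $f(x^0)<\infty$. Replacing $X_i$ by $X_i\cap\operatorname{dom}h_i$, we may take $f$ finite on $X$.

### 2.2 Main Assumptions

The hypotheses are those of [3].

**Assumption A.** Problem (1.1) has a minimizer $x^*$, and $\|x-x^*\|\le R$ for every $x\in X$ with $f(x)<f(x^0)$.

If $x^0$ is not optimal, the same bound holds whenever $f(x)\le f(x^0)$. Indeed, by convexity it applies to $x+s(x^*-x)$ for $0<s\le1$, and we let $s\downarrow0$.

**Assumption B.** The functions $u_i(\cdot\,;x)$ are differentiable, and for all $i$, all $x,y\in X$ and all $v\in X_i$:

1. $u_i(x_i;x)=g(x)$;
2. $u_i(v;x)\ge g(v,x_{-i})$;
3. $\nabla u_i(x_i;x)=\nabla_i g(x)$;
4. $\|\nabla u_i(v;x)-\nabla u_i(v;y)\|\le G_i\|x-y\|$.

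Put $G_{\max}=\max_iG_i$ and $L=\sqrt K\,G_{\max}$. In this notation,

$$\gamma=\frac cK+\Big(1-\frac1K\Big)(2c-L).$$

The condition $c>\frac{K-1}{2K-1}L$ says exactly that $\gamma>0$. In that case we also have $\gamma\le2c$.

### 2.3 The PSUM Algorithm

From $x=x^k$, PSUM computes in parallel

$$y_i\in\operatorname*{argmin}_{v\in X_i}\ \big\{u_i(v;x)+\lambda h_i(v)+c\|v-x_i\|^2\big\},\qquad i=1,\dots,K, \tag{2.1}$$

and sets $x^{k+1}=y$. Any choice among the minimizers is allowed.

### 2.4 The RPSUM Algorithm

From $x=x^t$, RPSUM applies (2.1) to a random set of blocks and leaves the others unchanged. We only use that, given the past, each block is selected with the same fixed probability $\rho>0$. A uniformly random set of $p$ blocks, as analyzed in [3], has $\rho=p/K$. Drawing $p$ indices independently gives $\rho=1-(1-1/K)^p$.

## 3 Convergence Analysis for PSUM and RPSUM

### 3.1 Convergence Analysis for PSUM

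Add the $K$ objectives in (2.1) and subtract the constant $(K-1)g(x)$. This shows that $y$ minimizes over $X$ the block-separable function

$$M_x(z)=f(z)+c\|z-x\|^2+\varepsilon_x(z),\qquad \varepsilon_x(z)=\sum_{i=1}^Ku_i(z_i;x)-g(z)-(K-1)g(x).$$

By B.3, the $i$th block of $\nabla\varepsilon_x(z)$ is $\nabla u_i(z_i;x)-\nabla u_i(z_i;z)$. Hence B.4 gives

$$\|\nabla\varepsilon_x(z)\|\le L\|z-x\|. \tag{3.1}$$

**Lemma 3.1** (One-Step Comparison)**.** Suppose Assumption B holds. Let $y$ be given by (2.1) and let $r=\|y-x\|$. Then for every $z\in X$,

$$f(y)\le f(z)+2c\langle y-x,\,z-y\rangle+Lr\|z-y\|. \tag{3.2}$$

*Proof.* Write $M_x=f+D$. For $0<s\le1$, minimality of $y$ and convexity of $f$ give

$$0\le M_x\big(y+s(z-y)\big)-M_x(y)\le s\,[f(z)-f(y)]+D\big(y+s(z-y)\big)-D(y).$$

Divide by $s$ and let $s\downarrow0$ to get $f(y)\le f(z)+\langle\nabla D(y),z-y\rangle$. Since $\nabla D(y)=2c(y-x)+\nabla\varepsilon_x(y)$, the claim follows from (3.1). □

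**Theorem 3.1.** Suppose Assumptions A and B hold and $c>\frac{K-1}{2K-1}L$. Then the PSUM iterates satisfy

$$\Delta_k:=f(x^k)-f(x^*)\le\frac{(2c+L)^2R^2}{\gamma\,k}\qquad\text{for all }k\ge1. \tag{3.3}$$

In particular (1.2) holds, because $L\le KG_{\max}$ and $\alpha\ge2$.

*Proof.* Fix $k\ge0$ and write $x=x^k$, $y=x^{k+1}$, $r=\|y-x\|$ and $\beta=(2c+L)R$.

*The first point.* Comparing $y_i$ with $x_i$ in (2.1), and using B.1 and B.2, we have

$$f(y_i,x_{-i})\le f(x)-c\|y_i-x_i\|^2 .$$

The average of the $K$ points $(y_i,x_{-i})$ is $w=x+(y-x)/K$, so $f(w)\le f(x)-cr^2/K$ by convexity. Since $w-y=-(1-\frac1K)(y-x)$, inequality (3.2) at $z=w$ reads $f(y)\le f(w)-(1-\frac1K)(2c-L)r^2$. Thus

$$\Delta_{k+1}\le\Delta_k-\gamma r^2. \tag{3.4}$$

So the gaps never increase. If $x^0$ is optimal we are done. Otherwise Assumption A places both $x$ and $y$ within distance $R$ of $x^*$.

*The second point.* We have $\langle y-x,x^*-y\rangle=\langle y-x,x^*-x\rangle-r^2\le Rr-r^2$. As $\gamma\le2c$, inequality (3.2) at $z=x^*$ gives

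$$\Delta_{k+1}\le\beta r-\gamma r^2. \tag{3.5}$$

*The sum.* Add $k^2$ times (3.4) to $2k+1$ times (3.5):

$$(k+1)^2\Delta_{k+1}-k^2\Delta_k\ \le\ 2\beta(k+1)r-\gamma(k+1)^2r^2\ \le\ \frac{\beta^2}{\gamma}.$$

The last inequality is $(\beta-\gamma(k+1)r)^2\ge0$. Summing over $k=0,\dots,N-1$ gives $N^2\Delta_N\le N\beta^2/\gamma$, which is (3.3). □

### 3.2 Convergence Analysis for RPSUM

For RPSUM, [3] requires $c>L/2$. In this range $M_x$ lies above $f$, so the majorization argument of [8, 9, 10] applies. We give it in full, ending with the same kind of telescoping sum.

**Assumption C.** Problem (1.1) has a minimizer $x^*$, and $\mathbb E\|x^t-x^*\|^2\le R_e^2$ for all $t\ge0$.

This is all we need from the expected level-set bound of [3]. The proof below shows that $f(x^t)$ never increases, so for non-optimal $x^0$ it also follows from Assumption A, with $R_e=R$.

**Theorem 3.2.** Suppose Assumptions B and C hold and $c\ge L/2$. Put $B=(2c+L)R_e^2$. Then the RPSUM iterates satisfy, for all $t\ge0$,

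$$\delta_t:=\mathbb Ef(x^t)-f(x^*)\le\frac{4\delta_0+2\rho Bt}{(\rho t+2)^2}\le\frac{2\max\{\delta_0,B\}}{\rho t+2}. \tag{3.6}$$

*Proof.* Let $x=x^t$. By B.1, $\varepsilon_x(x)=0$. Integrating (3.1) along a segment gives $|\varepsilon_x(z)|\le\frac L2\|z-x\|^2$, so

$$f(z)\le M_x(z)\le f(z)+\big(c+\tfrac L2\big)\|z-x\|^2. \tag{3.7}$$

The step minimizes the selected summands of $M_x$ and leaves the others unchanged. Hence $f(x^{t+1})\le M_x(x^{t+1})\le M_x(x)=f(x)$. Moreover, given the past, $M_x(x^{t+1})$ has mean $(1-\rho)f(x)+\rho\min_XM_x$. Bound this minimum by (3.7) at $z=x+\tau(x^*-x)$, where $0\le\tau\le1$. Using convexity of $f$ and taking expectations, we get

$$\delta_{t+1}\le(1-\rho\tau)\delta_t+\tfrac12\rho\tau^2B.$$

Put $a_t=\rho t+2$ and choose $\tau=(a_t+a_{t+1})/a_{t+1}^2$. Then $\tau\le2/a_{t+1}\le1$ and $1-\rho\tau=a_t^2/a_{t+1}^2$. Therefore $a_{t+1}^2\delta_{t+1}\le a_t^2\delta_t+2\rho B$, and summing gives (3.6). □

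**Remark.** Take $\rho=p/K$ and $c>L/2$. With the sign of its $\gamma_e$ corrected, [3, Theorem 3.2] asserts that $\delta_t\le\alpha_e/(\sigma_et)$, where

$$\sigma_e=\frac{\rho(2c-L)}{(pG_{\max}+2c)^2R_e^2},\qquad\alpha_e=\max\{\delta_1,\,4\sigma_e-2,\,2\}.$$

Since $(2c+L)(2c-L)\le(pG_{\max}+2c)^2$, we have $B/\rho\le1/\sigma_e$. So (3.6) gives that assertion with $\alpha_e$ replaced by $2\max\{1,\sigma_e\delta_0/\rho\}$. Section 4.2 shows that some change to $\alpha_e$ is necessary.

## 4 Application to Two Small Problems

### 4.1 PSUM without Majorization

Take $K=2$, $X=\mathbb R^2$, $h_i=0$, $g(x)=x_1^2+x_1x_2+x_2^2$ and $u_i(v;x)=g(v,x_{-i})$. Then $G_{\max}=1$, and Theorem 3.1 applies for every $c>\sqrt2/3$.

Here $\varepsilon_x(z)=-(z_1-x_1)(z_2-x_2)$. Starting from $(1,1)$, every step has the form $y=\frac{2c-1}{2c+2}\,x$, so

$$M_x(y)-f(y)=(2c-1)(y_1-x_1)^2.$$

For $\sqrt2/3<c<1/2$ this is negative at every iteration. Thus $M_x$ violates the majorization hypothesis of [8, Definition 2.1] within the range of the main theorem.

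### 4.2 The Constant for RPSUM

Take $K=2$, $p=1$, $X=[0,1]^2$, $g=u_1=u_2=0$, $\lambda h_i(v)=6v$, $c=1/16$ and $x^0=(1,1)$. Then $G_{\max}=0$ and $x^*=0$. We may take $R_e^2=2$, since all of $X$ lies within distance $\sqrt2$ of $x^*$.

The first step sets one coordinate to $0$, so $\delta_1=6$. But $\sigma_e=2$ and $\alpha_e=6$, so the bound stated in [3] would give $\delta_1\le3$. This defect concerns only the randomized theorem.

## 5 Discussions and Conclusions

**Keeping $f$ whole.** Inequality (3.4) is the sufficient descent estimate of [3, Lemma 3.1]. There it is obtained by treating $g$ and $h$ separately, using subgradients of $h$ and an identity for the gradient of $\sum_i g(x_i,\cdot)$. A second optimality argument then gives the cost-to-go estimate. Here both are substitutions in (3.2). The threshold on $c$ also becomes transparent: the first $1/K$ of the step gains at least $cr^2/K$, and the rest loses at most $(1-\frac1K)(L-2c)r^2$.

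**Keeping the quadratic term.** Inequality (3.5) sharpens [3, Lemma 3.2] by retaining $-\gamma r^2$. Our two estimates then share the same quadratic term and can simply be added. The weight $k^2$ vanishes at $k=0$, so the initial gap drops out. This removes the recurrence $\sigma\Delta_{k+1}^2+\Delta_{k+1}\le\Delta_k$ of [3, 6], together with its root formula, its case distinction and the constant $\alpha$.

**Conclusions.** The $O(1/k)$ rate of PSUM follows from one optimality inequality, evaluated at the average of the single-block updates and at a minimizer. The argument holds under the original hypotheses, for every admissible $c$, and gives a smaller constant.

## References

[1] Goran Banjac, Kostas Margellos, and Paul J. Goulart. "On the convergence of a regularized Jacobi algorithm for convex optimization". In: *IEEE Transactions on Automatic Control* 63.4 (2018).

[2] Dimitri P. Bertsekas and Paul Tseng. "Partial proximal minimization algorithms for convex programming". In: *SIAM Journal on Optimization* 4.3 (1994), pp. 551–572.

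[3] Yutong Dai (adviser: Yang Weng). *Convergence Rate Analysis of Parallel Block Coordinate Descent Method for Composite Function Minimization*. Thesis.

[4] Luca Deori, Kostas Margellos, and Maria Prandini. "Regularized Jacobi iteration for decentralized convex optimization with separable constraints". arXiv:1604.07814.

[5] Michael C. Ferris and Olvi L. Mangasarian. "Parallel variable distribution". In: *SIAM Journal on Optimization* 4.4 (1994), pp. 815–832.

[6] Mingyi Hong, Xiangfeng Wang, Meisam Razaviyayn, and Zhi-Quan Luo. "Iteration complexity analysis of block coordinate descent methods". arXiv:1310.6957.

[7] Martin Jaggi. "Revisiting Frank–Wolfe: projection-free sparse convex optimization". In: *ICML* (2013).

[8] Julien Mairal. "Optimization with first-order surrogate functions". In: *ICML* (2013). arXiv:1305.3120.

[9] Yurii Nesterov. "Gradient methods for minimizing composite functions". In: *Mathematical Programming* 140.1 (2013), pp. 125–161.

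[10] Peter Richtárik and Martin Takáč. "Parallel coordinate descent methods for big data optimization". In: *Mathematical Programming* 156.1 (2016), pp. 433–484.

[11] R. Tyrrell Rockafellar. "Monotone operators and the proximal point algorithm". In: *SIAM Journal on Control and Optimization* 14.5 (1976), pp. 877–898.
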